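\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Q}{\mathcal Q}

\title{One nearly linear setup for all rotation angles in discontinuous Galerkin multi-patch Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion problem on a stator and a rotor in two or three dimensions. It is discretized with multi-patch splines of fixed degree, coupled by a weighted symmetric interior penalty method. Every rotation angle gives its own pattern of T-junctions and its own linear system with $N$ unknowns. We show that one setup, whose cost is linear in $N$ up to logarithmic factors, serves all of these systems. Afterwards, for any real angle, energy and torque are obtained from coarse systems with one unknown per patch, and each coefficient of the solution costs polylogarithmically many further operations. The tolerance and the coefficient contrast only enter through logarithms, and interfaces may be arbitrarily short. We assume patches of comparable size, quasi-uniform grids, patchwise constant coefficients, and a circular or cylindrical sliding interface with a regular, piecewise analytic parameterization. Operations are counted in exact arithmetic. The result extends to a fixed number of separated rotors. We also give a planar example in which every linear reduced basis needs at least of order $\sqrt N$ vectors.
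\end{abstract}

\section{Introduction}\label{sec:1}

In Isogeometric Analysis (IgA), cf.~\cite{HCB}, splines describe both the geometry and the solution of a partial differential equation. A complicated domain, like an electrical machine, is composed of many patches. If the patches do not match, they can be coupled with the symmetric interior penalty discontinuous Galerkin (SIPG) method~\cite{Arnold}. This is attractive for machines, since rotor and stator keep their grids while they slide along each other, cf.~\cite{Alotto}. Other ways to treat the motion include moving bands, cf.~\cite{Davat}, and mortar methods, cf.~\cite{BMR,BCSG}.

Schneckenleitner and Takacs~\cite{ST} have constructed a Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) solver that handles the T-junctions created by the sliding. They bound its condition number in two dimensions for a fixed rotor position, assuming that no interface is short. A machine, however, is studied in all of its positions. In a coupled mechanical simulation, the positions are not even known in advance. This leads to the question of how much work has to be repeated when the angle changes.

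Several ways to reuse work are known. One can eliminate the interior unknowns of rotor and stator once and solve a dense interface system for each angle. For harmonic mortar methods, its size is the number of harmonics, cf.~\cite{MGS,EHLMS}. Hierarchical factorizations, cf.~\cite{BH,HY}, can be updated after a local change. Under assumptions on the ranks, the cost is nearly linear in the number of affected unknowns, see~\cite{MDHY} for integral equations. A rotation affects the whole sliding interface, which carries about $N^{1-1/d}$ of the $N$ unknowns in $d$ dimensions. Any method that assembles the SIPG coupling for a new angle pays at least this much. Finally, one can project onto a reduced basis, cf.~\cite{BLSR}, whose size depends on the data.

We prove that, apart from a coarse problem, only polylogarithmic work has to be repeated. Let $K$ be the number of patches, $\kappa_\alpha$ the contrast of the diffusion coefficient, $\varepsilon$ the tolerance, and $\Lambda:=2+\log(N\kappa_\alpha/\varepsilon)$. After a setup with
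\[
 C\,N\,\Lambda^{3d+5}
\]
operations, the discrete energy and torque for \emph{any} real angle are obtained with $CK\Lambda^{d+2}$ operations and two linear solves of size $K$. Each coefficient of the discrete solution costs another $C\Lambda^{3d+3}$ operations. So, for a fixed patch layout, the whole continuum of linear systems is solved for nearly the cost of one. The constant $C$ does not depend on the grid size, the number of patches, the coefficients, the source, the angle or the lengths of the interfaces. No air gap is required, so material corners may pass each other on the sliding interface.

We assume that all patches have comparable size, that the grids are globally quasi-uniform, and that the sliding interface is a circle or a cylinder with a piecewise analytic parameterization. In three dimensions, the element sides on it must be convex quadrilaterals in cylinder coordinates. The constant $C$ depends on the spline degree, and operations are counted in exact arithmetic.

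The difficulty is that the stiffness matrix is not analytic in the angle. It changes its form whenever two grid points pass each other, which happens up to about $N$ times per revolution. Each of these events is local, however. We use a multilevel elimination in which every number depends, up to an exponentially small error, only on a neighborhood of one cell. We show that such a number is close to an analytic function between the events \emph{of its own neighborhood}, and we tabulate it on its own partition of the circle of angles. Each event is then seen by only polylogarithmically many tables.

Several ingredients are known. The elimination is the block averaging recursion of Ba\l aban~\cite{Balaban}, and its locality follows from the argument of Combes and Thomas~\cite{CT}; see~\cite{DST} for both. Localized elimination is the basis of the methods in~\cite{MP,Owhadi}, and it has been combined with local reduced bases for parametric coefficients in~\cite{AH}. Charging work to local events is the principle of kinetic data structures~\cite{BGH}. To our knowledge, the analysis of the dependence on the angle (Lemmas~\ref{lem:analytic} and~\ref{lem:poly}) and the resulting complexity bound are new.

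Sections~\ref{sec:2} and~\ref{sec:3} contain the model problem and its discretization. The solver and the main theorem are presented in Section~\ref{sec:4}. Section~\ref{sec:5} treats several rotors and reduced bases, and Section~\ref{sec:6} draws conclusions. All proofs are collected in the Appendix.

\section{The model problem}\label{sec:2}

Let $d\in\{2,3\}$ and let $R_\varphi$ be the rotation by the angle $\varphi$ in the $(x_1,x_2)$-plane. The bounded Lipschitz domain $\Omega\subset\mathbb R^d$ is divided by the sliding interface
\[
 \Gamma:=\{(\cos\theta,\sin\theta):0\le\theta<2\pi\}\times(0,1)^{d-2}
\]
into two Lipschitz domains, the rotor $\Omega_R$ and the stator $\Omega_S$. We require $\partial\Omega_R\cap\partial\Omega_S=\overline\Gamma$ and $R_\varphi\Omega_R=\Omega_R$ for all $\varphi$. Both parts are decomposed into non-overlapping Lipschitz patches $\Omega^{(k)}=G_k(\widehat\Omega)$, where $\widehat\Omega:=(0,1)^d$ and $k=1,\dots,K$. The sets $\partial\Omega$ and $\Gamma$ consist of whole sides of the adjacent patches. Apart from this, the patches may meet in any way.

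\begin{assumption}\label{ass:1}
There are $H>0$ and $C_1>0$ such that
\[
 C_1^{-1}H|x-x'|\le|G_k(x)-G_k(x')|\le C_1H|x-x'|
\]
for all $x,x'\in\widehat\Omega$ and all $k$.
\end{assumption}

The diffusion coefficient has the constant value $\alpha_k>0$ on $\Omega^{(k)}$, and we set $\kappa_\alpha:=\max_k\alpha_k/\min_k\alpha_k$. Let $f\in L_2(\Omega)$. At the angle $\varphi\in[0,2\pi)$, every rotor patch is moved by $R_\varphi$, together with its coefficient and its source. This gives functions $\alpha_\varphi$ and $f_\varphi$, and we seek $U_\varphi\in H_0^1(\Omega)$ with
\begin{equation}\label{eq:model}
 \int_\Omega\alpha_\varphi\nabla U_\varphi\cdot\nabla v\,\mathrm dx=\int_\Omega f_\varphi v\,\mathrm dx\qquad\text{for all }v\in H^1_0(\Omega).
\end{equation}

\section{The IgA and SIPG discretization}\label{sec:3}

We fix a degree $p\ge1$. On each patch, we take tensor-product B-splines over $p$-open knot vectors whose inner knots have multiplicity at most $p$. We map them with $G_k$ and drop those that do not vanish on $\partial\Omega$. The remaining ones span $V^{(k)}$. We set $V:=V^{(1)}\times\dots\times V^{(K)}$ and $N:=\dim V$. The functions on the rotor move with it, so the same space $V$ is used for all angles.

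\begin{assumption}\label{ass:2}
There are $\widehat h\le1/2$ and $C_2>0$ such that all non-empty knot spans have lengths in $[\widehat h/C_2,\widehat h]$. Each $G_k$ is continuously differentiable on every closed element.
\end{assumption}

The grid size is $h:=H\widehat h$. On $\Gamma$, we use the coordinates $y=\theta$ if $d=2$ and $y=(\theta,x_3)$ if $d=3$. Then $R_\varphi$ is the shift $y\mapsto y+\varphi e_1$. A \emph{face} is a closed side of an element that lies in $\overline\Gamma$.

\begin{assumption}\label{ass:3}
In the coordinates $y$, every face $F$ is an interval or a convex quadrilateral of diameter less than $\pi$. There is a constant $C_3>0$ such that, if $F$ belongs to $\Omega^{(k)}$, the maps $G_k^{-1}$ and $(\nabla G_k)^{-1}\circ G_k^{-1}$ extend holomorphically from $F$ to
\[
 \mathcal U_F:=\{y\in\mathbb C^{d-1}:\dist(y,F)<h/C_3\}.
\]
On $\mathcal U_F$, the first map has oscillation at most $C_3\widehat h$ and the second one is bounded by $C_3/H$.
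\end{assumption}

For a fixed regular planar NURBS geometry, this holds uniformly for all sufficiently fine grids that contain the knots of the geometry. It also holds for extrusions of such a geometry, with or without a linear twist along the axis. So skewed rotors are covered.

Let $\Gamma_\varphi^{(k,\ell)}$ be the common boundary of the patches $k<\ell$ at the angle $\varphi$, and let $n$ be the outer normal of patch $k$. We write $[v]:=v^{(k)}-v^{(\ell)}$ and $\{\partial_nv\}:=\frac12(\partial_nv^{(k)}+\partial_nv^{(\ell)})$. As in~\cite{Dryja}, the interface terms are weighted with the harmonic means $\alpha_{k\ell}:=2\alpha_k\alpha_\ell/(\alpha_k+\alpha_\ell)$:
\begin{align*}
 a_\varphi(u,v)&:=\sum_k\alpha_k(\nabla u,\nabla v)_{L_2(\Omega^{(k)})}\\
 &\qquad+\sum_{k<\ell}\alpha_{k\ell}\int_{\Gamma_\varphi^{(k,\ell)}}\Big(\frac{\delta p^2}h[u][v]-\{\partial_nu\}[v]-\{\partial_nv\}[u]\Big)\,\mathrm ds,\\
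 \|v\|_\varphi^2&:=\sum_k\alpha_k|v|^2_{H^1(\Omega^{(k)})}+\sum_{k<\ell}\alpha_{k\ell}\frac{\delta p^2}h\|[v]\|^2_{L_2(\Gamma_\varphi^{(k,\ell)})}.
\end{align*}
We fix the penalty parameter $\delta$ so large that
\begin{equation}\label{eq:coercive}
 \tfrac12\|v\|_\varphi^2\le a_\varphi(v,v)\le\tfrac32\|v\|_\varphi^2\qquad\text{for all }v\in V\text{ and all }\varphi.
\end{equation}
The usual proof needs only $\alpha_{k\ell}\le2\min\{\alpha_k,\alpha_\ell\}$ and the discrete trace inequality on whole element sides. Hence $\delta$ can be chosen in terms of $p$, $C_1$ and $C_2$.

As a basis of $V$, we use the B-splines, multiplied on patch $k$ by $(\alpha_kh^{d-2})^{-1/2}$. The coefficient vector of $v\in V$ is $\underline v=(v_i)_{i=1}^N$. The discrete solution $u(\varphi)\in V$ is given by
\begin{equation}\label{eq:system}
 A(\varphi)\,\underline u(\varphi)=\underline f,
\end{equation}
where $A(\varphi)$ represents $a_\varphi$. The load vector $\underline f$ does not depend on $\varphi$, and nothing else about it will be used. The energy and the virtual work torque are
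\[
 E(\varphi):=\tfrac12\underline f^\top\underline u(\varphi)\qquad\text{and}\qquad E'(\varphi)=-\tfrac12\underline u(\varphi)^\top A'(\varphi)\,\underline u(\varphi).
\]
For real angles, the prime denotes the derivative from the right. It exists everywhere by Lemma~\ref{lem:integral}.

\section{The solver for all angles}\label{sec:4}

We first describe an exact multilevel recursion for one angle (Subsection~\ref{sub:cells}) and attach a partition of the angles to every cell (Subsection~\ref{sub:contacts}). The algorithm is given in Subsections~\ref{sub:local} to~\ref{sub:query}, and its cost in Subsection~\ref{sub:result}.

The notations $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$, where $C$ depends only on $\Omega_R$, $\Omega_S$, $p$, $\delta$, $C_1$, $C_2$ and $C_3$. If $a\lesssim b\lesssim a$, we write $a\eqsim b$.

\subsection{Cells and the multilevel recursion}\label{sub:cells}

The basis of $V^{(k)}$ is indexed by a box in $\mathbb Z^d$ with side lengths $\eqsim1/\widehat h$. Let $L\ge0$ be the smallest integer such that no side has more than $2^L$ indices. The $K$ boxes are the \emph{cells} of level $L$. The children of a cell are obtained by halving, as evenly as possible, every side that has more than one index. They form the next lower level. We denote the set of cells of level $j$ by $\Q_j$. Their side lengths are $\eqsim2^j$ and at most $2^j$, so the cells of level $0$ are the single indices.

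We define averaging matrices by
\[
 (P_j\underline v)(Q):=|Q|^{-1/2}\sum_{i\in Q}v_i\quad\text{for }Q\in\Q_j,\qquad \Pi_j:=P_{j+1}P_j^\top.
\]
They have orthonormal rows, and we have $P_0=I$ and $P_{j+1}=\Pi_jP_j$. For a fixed angle, we set
\begin{gather*}
 M_j:=A+4^{-j}P_j^\top P_j,\qquad T_j:=4^{-j}P_jM_j^{-1}P_j^\top,\\
 g_j:=4^{-j}P_jM_j^{-1}\underline f,\qquad w_j:=4^{-j}P_j\underline u,
\end{gather*}
and, for $j<L$,
\[
 S_j:=I+\tfrac13\Pi_j^\top\Pi_j-T_j,\qquad z_j:=S_j^{-1}g_j.
\]
These quantities obey the following recursion, see Lemma~\ref{lem:recursion}. It also defines partial energies $\eta_j$. It starts with
\begin{equation}\label{eq:start}
 T_0=(A+I)^{-1},\qquad g_0=T_0\underline f,\qquad\eta_0(i):=f_i\,g_0(i),
\end{equation}
and moves upwards by
\begin{equation}\label{eq:up}
\begin{gathered}
 T_{j+1}=\tfrac49\Pi_jS_j^{-1}\Pi_j^\top-\tfrac13I,\qquad g_{j+1}=\tfrac13\Pi_jz_j,\\
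 \eta_{j+1}(Q):=\tfrac14\sum_{Q'\text{ child of }Q}\big(\eta_j(Q')+g_j(Q')z_j(Q')\big).
\end{gathered}
\end{equation}
On level $L$, we reach a coarse problem with $K$ unknowns:
\begin{equation}\label{eq:coarse}
 (I-T_L)w_L=g_L,\qquad E=\tfrac12\,4^L\Big(g_L^\top w_L+\sum_{Q\in\Q_L}\eta_L(Q)\Big).
\end{equation}
The solution $\underline u=w_0$ is recovered by
\begin{equation}\label{eq:down}
 w_j=S_j^{-1}\big(g_j+\tfrac43\Pi_j^\top w_{j+1}\big).
\end{equation}
With the unit vector $e_Q$, the \emph{record} of a cell $Q\in\Q_j$ is
\[
 \rho_Q(\varphi):=\big(T_je_Q,\;g_j(Q),\;\eta_j(Q)\big)\in\mathbb R^{\Q_j}\times\mathbb R^2.
\]
The setup will tabulate all records as functions of $\varphi$.

\subsection{Contacts and pieces}\label{sub:contacts}

A \emph{contact} $c=(F_R,F_S)$ is a pair of a rotor face and a stator face whose overlap
\[
 F_c(\varphi):=(F_R+\varphi e_1)\cap F_S
\]
has positive measure $|F_c(\varphi)|$ for some $\varphi$. We split
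\[
 A(\varphi)=A_0+\sum_cA_c(\varphi),
\]
where $A_c(\varphi)$ represents the interface integral over $F_c(\varphi)$ and $A_0$ does not depend on the angle.

Modulo $2\pi$, the overlaps are the slices of the convex polytope
\[
 \{(y,\varphi):y\in F_S,\ y-\varphi e_1\in F_R\}.
\]
The heights of its vertices cut $[0,2\pi)$ into $O(1)$ intervals, the \emph{phases} of $c$. Here and below, intervals of angles have the form $[a,b)$. In the interior of a phase, either the overlap is always empty, or it is a polytope of positive measure and fixed combinatorial type whose vertices are affine in $\varphi$. We call the latter phases \emph{active}. An active phase has length $O(h)$, and $|F_c|$ is a polynomial of degree at most $d-1$ on it.

We cut the phases on which $|F_c|$ is not constant at the solutions of
\[
 |F_c(\varphi)|=2^i4^{-L}h^{d-1},\qquad i=0,1,2,\dots
\]
This gives $O(L+1)$ intervals $\widehat J$, each of which satisfies
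\begin{equation}\label{eq:cases}
 \sup_{\widehat J}|F_c|\le2\inf_{\widehat J}|F_c|\qquad\text{or}\qquad\sup_{\widehat J}|F_c|\le4^{-L}h^{d-1}.
\end{equation}
Finally, we divide each $\widehat J$ into $n_0$ equal parts, the \emph{pieces of $c$}. The constant $n_0$ is fixed in Lemma~\ref{lem:analytic}.

Let $x_i=x_i(\varphi)$ be the physical position of the Greville point of the $i$-th basis function. For each cell $Q$, we fix one index $i\in Q$ and put $x_Q:=x_i$. A contact is \emph{near} $Q\in\Q_j$ if its face in the same part as $Q$ (rotor or stator) has distance at most $r2^jh$ from $x_Q$. This notion does not depend on the angle. The integer $r$ controls the accuracy of the method.

The \emph{pieces of $Q$} are the intervals of the common refinement of the pieces of all contacts near $Q$. If there is no such contact, the only piece of $Q$ is $[0,2\pi)$. Otherwise,
\begin{equation}\label{eq:short}
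 |J|\lesssim h\qquad\text{for every piece $J$ of $Q$}.
\end{equation}
Indeed, some face has the property that all of its contacts are near $Q$, and one of these is in an active phase at the midpoint of $J$.

\subsection{Local solves}\label{sub:local}

The \emph{window} of $Q\in\Q_j$ at the angle $\varphi$ is
\[
 W:=\{Q'\in\Q_j:|x_{Q'}-x_Q|\le r2^jh\}.
\]
Suppose that $j<L$ and that approximate records of level $j$ are available. From the records of the cells in $W$, we form the approximate $W\times W$ block of $S_j$ and take its symmetric part. We apply $r$ steps of the conjugate gradient method to this matrix, with right-hand side $e_Q$ and initial guess zero. The result $\widetilde s_Q$, extended by zero, replaces $S_j^{-1}e_Q$. Accordingly, the entry $(S_j^{-1}v)(Q)$ is replaced by $\widetilde s_Q^\top v$ for any vector $v$.

In the same way, we approximate the column $(A+I)^{-1}e_i$ in~\eqref{eq:start}, using the exact $W\times W$ block of $A(\varphi)+I$.

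\subsection{The setup}\label{sub:setup}

We go through the levels $j=0,\dots,L$. For every $Q\in\Q_j$ and every piece $J$ of $Q$, we compute an approximate record at the $r+1$ Chebyshev zeros of $J$. For $j=0$, we use~\eqref{eq:start} with one local solve. For $j>0$, we use~\eqref{eq:up} with one local solve per child, based on the tables of level $j-1$. We store the non-zero components of the interpolating polynomial. These polynomials, sorted by their pieces, form the \emph{table} of $Q$.

If no contact is near $Q$, we only use the node $\varphi=\pi$ and store a constant.

\subsection{Solving for a given angle}\label{sub:query}

Given $\varphi$, we evaluate the $K$ tables of level $L$, symmetrize the approximation of $T_L$, and solve~\eqref{eq:coarse}. This gives the energy. A coefficient $u_i$ is computed from~\eqref{eq:down} with local solves. On each level, only the entries of $w_j$ that are needed for $u_i$ are evaluated, each of them once.

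For the torque, we run the same setup for the family $A(\varphi)+tA'(\varphi)$ with a small $t>0$. If $E^t$ denotes its energy, we return the computed value of $(E^t-E)/t$. Unlike a difference quotient in the angle, this also works next to angles where the torque jumps.

\subsection{Complexity estimate}\label{sub:result}

We count exact arithmetic operations on real numbers, including comparisons, integer parts, square roots, sines and cosines. The matrix $A_0$ and the vector $\underline f$ are given. The assembly of one local matrix $A_c(\varphi)$ or $A_c'(\varphi)$ counts as $O(1)$ operations.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $0<\varepsilon<1$ and $\Lambda:=2+\log(N\kappa_\alpha/\varepsilon)$. Suppose that
\begin{itemize}
\item the patches are regular and of comparable size (Assumption~\ref{ass:1}),
\item the grids are globally quasi-uniform (Assumption~\ref{ass:2}),
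\item the faces on $\Gamma$ are convex and analytically parameterized (Assumption~\ref{ass:3}),
\item and the penalty parameter satisfies~\eqref{eq:coercive}.
\end{itemize}
Then $n_0$, $r$ and $t$ can be chosen such that the following holds for every load vector $\underline f$ that does not depend on the angle.
\begin{enumerate}
\item[(a)] The setup needs at most $CN\Lambda^{3d+5}$ operations and memory cells.
\item[(b)] For every $\varphi\in[0,2\pi)$, the energy $E(\varphi)$ and the torque $E'(\varphi)$ are obtained with errors of at most $\varepsilon E(\varphi)$. This takes $CK\Lambda^{d+2}$ operations and the solution of two symmetric positive definite systems with $K$ unknowns.
\item[(c)] After step (b), any coefficient of a function $\widetilde u(\varphi)\in V$ with
\[
 \|\widetilde u(\varphi)-u(\varphi)\|_\varphi\le\varepsilon\|u(\varphi)\|_\varphi
\]
is obtained with $C\Lambda^{3d+3}$ operations.
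\end{enumerate}
The constant $C$ depends only on $\Omega_R$, $\Omega_S$, $p$, $\delta$, $C_1$, $C_2$ and $C_3$.
\end{theorem}

\begin{remark}
Finitely many sources, like magnets and phase windings, are handled by superposition. Their amplitudes may be chosen together with the angle. The mixed terms $\underline f_1^\top A(\varphi)^{-1}\underline f_2$, which are flux linkages and inductances, follow from the energies of $\underline f_1\pm\underline f_2$.

In~\cite{ST}, the interface terms of patch $k$ are weighted with $\alpha_k$ instead of $\alpha_{k\ell}$. Our proof applies to that form as well, but then it gives a constant $C$ that depends on $\kappa_\alpha$.
\end{remark}

\section{Several rotors and reduced bases}\label{sec:5}

Devices like magnetic gears have $m>1$ moving parts. Sampling their positions at the resolution of the grid already leads to about $h^{-m}$ linear systems. Here, the exponent of $N$ and the powers of the logarithms do not depend on $m$.

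\begin{theorem}\label{thm:several}
Let $\Omega$ consist of a stator and $m$ rotors that have positive distances from each other. Let each rotor be invariant under the rotations about its own axis and meet the stator in a circle or a cylinder around that axis. Let the hypotheses of Theorem~\ref{thm:main} hold, with Assumption~\ref{ass:3} on every sliding interface.

Then the conclusions of Theorem~\ref{thm:main} hold for all $(\varphi_1,\dots,\varphi_m)\in[0,2\pi)^m$ and all $m$ torques, where step (b) now takes $C(K+\Lambda^{d+1})^3$ operations in total. The constant $C$ also depends on $m$ and on the arrangement of the rotors.
\end{theorem}

No method that takes linear combinations of polylogarithmically many precomputed functions can achieve Theorem~\ref{thm:main}~(c) for all sources. The following statement is a variant of the known lower bounds for transport problems, cf.~\cite{OR}.

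\begin{proposition}\label{prop:width}
Let $d=2$, $\Omega=\{1/2<|x|<2\}$, $\Omega_R=\{1/2<|x|<1\}$ and $\alpha_k=1$. Fix a decomposition into annular sectors, parameterized by polar coordinates. There is a constant $c_*>0$ with the following property. For every sufficiently fine grid as in Assumption~\ref{ass:2}, there is a source $f\in L_2(\Omega)$ such that
\[
 \sup_\varphi\;\inf_{v\in X}\frac{\|u(\varphi)-v\|_\varphi}{\|u(\varphi)\|_\varphi}\ge c_*
\]
for all subspaces $X\subset V$ with $\dim X\le c_*\sqrt N$.
\end{proposition}

\section{Conclusions}\label{sec:6}

For linear diffusion problems on quasi-uniform multi-patch grids of fixed degree, all work that scales with the grid can be done once, for all rotor positions together, at nearly linear cost. What remains for each angle is a coarse problem with one unknown per patch and polylogarithmic work per patch and per requested value. Short interfaces need no special treatment, and coefficient jumps only cost logarithms.

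The result is a statement about asymptotic complexity. The powers of $\Lambda$ are large and have not been optimized, and the method has not been implemented. If only a moderate number of angles is needed, a solver like that of~\cite{ST} remains the natural choice. We have not studied rounding errors, locally refined grids or the dependence on the spline degree.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{theorem}{0}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Inequalities between symmetric matrices refer to quadratic forms. We set $\Theta:=N^2\kappa_\alpha$ and scale the load such that $|\underline f|=1$.

Assumptions~\ref{ass:1} and~\ref{ass:2} and a comparison of volumes give
\[
 N\eqsim h^{-d},\qquad 4^L\eqsim\widehat h^{-2}\lesssim N.
\]
They also show that a ball of radius $\varrho\ge h$ contains $O((\varrho/h)^d)$ of the points $x_i$, and that the points of a cell of level $j$ form a set of diameter $O(2^jh)$. Hence a window has $O(r^d)$ cells, and a contact is near $O(r^d)$ cells per level. At any angle, each element and each basis function takes part in $O(1)$ contacts whose faces intersect.

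The first three lemmas establish the properties (P1)--(P3), which are all that we need to know about the matrices.

\begin{lemma}\label{lem:basic}
There are $O(N)$ contacts. Moreover, the following holds for all angles.
\begin{enumerate}
\item[(P1)] The matrices $A$ and $A_c$ are symmetric with entries of size $O(1)$, and $A_{il}\ne0$ implies $|x_i-x_l|\lesssim h$. The matrix $A_c$ only involves the basis functions that are active on the two elements of $c$, and it vanishes unless the two faces intersect.
\item[(P2)] We have $A\gtrsim\Theta^{-1}I$ and $M_j\gtrsim4^{-j}I$ for $j=0,\dots,L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every face has measure $\eqsim h^{d-1}$, so there are $O(h^{1-d})$ rotor faces. During a revolution, each of them only meets stator faces within a ring of measure $O(h^{d-2})$. There are $O(h^{-1})$ of those, which gives $O(h^{-d})$ contacts.

The unscaled B-splines are bounded by $1$, their gradients are $O(h^{-1})$, and their supports have diameter $O(h)$. Together with the scaling of the basis and $\alpha_{k\ell}\le2\min\{\alpha_k,\alpha_\ell\}$, this gives (P1).

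The $L_2$-stability of B-splines and the formula for their derivatives, cf.~\cite{Schumaker}, yield
\begin{equation}\label{eq:stable}
 |\underline v|^2\eqsim h^{-2}\sum_k\alpha_k\|v\|^2_{L_2(\Omega^{(k)})},\qquad
 \sum_{i\sim l}(v_i-v_l)^2\lesssim\sum_k\alpha_k|v|^2_{H^1(\Omega^{(k)})},
\end{equation}
where $i\sim l$ runs over neighboring indices within the same patch. The graph Laplacian of a box with sides at most $2^j$ has a spectral gap of at least $4^{-j}$. We apply this to each cell of level $j$. With~\eqref{eq:stable} and~\eqref{eq:coercive}, we get
\[
 |\underline v|^2=|\underline v-P_j^\top P_j\underline v|^2+|P_j\underline v|^2\lesssim4^j\underline v^\top A\underline v+|P_j\underline v|^2=4^j\underline v^\top M_j\underline v.
\]
Since every cell lies within one patch, the contrast does not enter here.

Finally, we extend $v$ by zero. The $L_1$-norm of a function supported in $\overline\Omega$ is bounded by a multiple of its total variation. The interfaces have total measure $O(KH^{d-1})=O(h^{-1})$. So the Cauchy--Schwarz inequality gives
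\[
 \|v\|_{L_1(\Omega)}\lesssim\sum_k\|\nabla v\|_{L_1(\Omega^{(k)})}+\sum_{k<\ell}\|[v]\|_{L_1(\Gamma_\varphi^{(k,\ell)})}\lesssim\big(\min_k\alpha_k\big)^{-1/2}\|v\|_\varphi.
\]
The inverse estimate $\|v\|_{L_2}^2\lesssim h^{-d}\|v\|_{L_1}^2$ and~\eqref{eq:stable} now show
$|\underline v|^2\lesssim\kappa_\alpha h^{-d-2}\|v\|_\varphi^2\lesssim\Theta\,\underline v^\top A\underline v$.
\end{proof}

Next, we continue the interface integrals to complex angles.

\begin{lemma}\label{lem:integral}
There is a constant $c_0\gtrsim1$ with the following property. Let $J$ be an interval within an active phase of $c=(F_R,F_S)$. Let $\psi_R$ and $\psi_S$ be holomorphic and bounded by $1$ on $\mathcal U_{F_R}$ and $\mathcal U_{F_S}$, respectively. Then
\[
 \Psi(\varphi):=\int_{F_c(\varphi)}\psi_R(y-\varphi e_1)\,\psi_S(y)\,\mathrm dy
\]
extends holomorphically from $J$ to $J^*:=\{\zeta\in\mathbb C:\dist(\zeta,J)<c_0|J|\}$, and
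\[
 |\Psi(\zeta)|\lesssim\sup_J|F_c|,\qquad|\Psi'(\zeta)|\lesssim h^{d-2}\qquad\text{for }\zeta\in J^*.
\]
\end{lemma}

\begin{proof}
We split $F_c(\varphi)$ into $O(1)$ simplices whose vertices are affine in $\varphi$, and we transform each integral to a reference simplex. A point with fixed barycentric coordinates moves along an affine path $y(\varphi)$, which stays in $F_S$ for $\varphi\in J$. Its speed is therefore at most $\operatorname{diam}(F_S)/|J|$, and
\[
 \dist(y(\zeta),F_S)\le c_0\operatorname{diam}(F_S)\qquad\text{for }\zeta\in J^*.
\]
The same holds for $y(\zeta)-\zeta e_1$ and $F_R$. We choose $c_0\le1$ such that both distances are at most $h/(2C_3)$. Then the integrand is holomorphic on $J^*$ and bounded by $1$. The volume of each simplex is a polynomial of degree at most $d-1$ in $\varphi$, so its supremum on $J^*$ is bounded by a multiple of its supremum on $J$. This proves the first estimate.

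In the interior of $J$, the transport theorem gives
\begin{align*}
 \Psi'(\varphi)&=-\int_{F_c(\varphi)}(\partial_\theta\psi_R)(y-\varphi e_1)\,\psi_S(y)\,\mathrm dy\\
 &\qquad+\int_{F_S\cap(\partial F_R+\varphi e_1)}(\nu\cdot e_1)\,\psi_R(y-\varphi e_1)\,\psi_S(y)\,\mathrm ds,
\end{align*}
where $\nu$ is the outer normal of $F_R$. By Cauchy's estimate, $|\partial_\theta\psi_R|\lesssim h^{-1}$ at all points that occur above. So the continuation of the first term is $O(h^{d-2})$. The second term is a sum over $O(1)$ points or segments. Their normals are fixed, and their end points and lengths are affine in $\varphi$. The same argument bounds its continuation by $O(h^{d-2})$.
\end{proof}

For an interval $J$ with midpoint $\varphi_J$, we set $\mathbb D_J:=\{\zeta\in\mathbb C:|\zeta-\varphi_J|\le2|J|\}$. The next lemma states that any set of contacts can be turned to a complex angle while all other contacts stay frozen.

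\begin{lemma}\label{lem:analytic}
There are $n_0\lesssim1$ and $t_0\le1$ with $t_0\eqsim h/\Theta$ such that
\begin{equation}\label{eq:t0}
 t_0\|A^{-1/2}A'A^{-1/2}\|\le\tfrac18\qquad\text{for all angles}
\end{equation}
and such that the following holds.
\begin{enumerate}
\item[(P3)] Let $\mathcal C$ be a set of contacts and let the interval $J$ lie within one piece of every $c\in\mathcal C$. Then
\[
 Z(\varphi):=\sum_{c\in\mathcal C}\big(A_c(\varphi)-A_c(\varphi_J)\big)
\]
extends holomorphically from $J$ to a neighborhood of $\mathbb D_J$, and
\[
 |\underline v^\top Z(\zeta)\underline v|\le\tfrac12\,\underline v^\top M_j(\varphi_J)\underline v
\]
for all $\zeta\in\mathbb D_J$, $\underline v\in\mathbb R^N$ and $j=0,\dots,L$.
\end{enumerate}
For $0\le t\le t_0$, the family $A+tA'$ with the contact matrices $A_c+tA_c'$ also satisfies (P1)--(P3).
\end{lemma}

\begin{proof}
Let $c\in\mathcal C$, and let $\widehat J\supset J$ be the corresponding interval from~\eqref{eq:cases}. If its phase is not active, $c$ does not contribute to $Z$. Otherwise, let $\tau_R\subset\Omega^{(k)}$ and $\tau_S\subset\Omega^{(\ell)}$ be the two elements of $c$. Let $b_R$ and $b_S$ be the mean values of $v$ on them, and put
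\[
 b:=b_R-b_S,\qquad s^2:=h^{2-d}\big(|v|^2_{H^1(\tau_R)}+|v|^2_{H^1(\tau_S)}\big).
\]
On each element, $v$ is the push-forward of a polynomial. By Assumption~\ref{ass:3} and the equivalence of norms on polynomials, the traces of $v-b_R$ and $h\,\partial_nv$ extend holomorphically from $F_R$ to $\mathcal U_{F_R}$, where they are $O(s)$. The same holds on the stator side. Up to its sign, the jump is
\[
 b+(v|_{\tau_R}-b_R)-(v|_{\tau_S}-b_S).
\]
We insert this into the interface integral and apply Lemma~\ref{lem:integral} to each term:
\begin{equation}\label{eq:local}
 |\underline v^\top A_c(\zeta)\underline v|\lesssim\alpha_{k\ell}\,h^{-1}(b^2+s^2)\sup_{\widehat J}|F_c|\qquad\text{for }\zeta\in\widehat J^*.
\end{equation}
Applied to the single entries, the lemma also gives
\begin{equation}\label{eq:derivative}
 \|A_c'(\zeta)\|\lesssim h^{-1}\qquad\text{for }\zeta\in\widehat J^*.
\end{equation}

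In the first case of~\eqref{eq:cases}, we use
\[
 |F_c(\varphi_J)|\,b^2\lesssim\|[v]\|^2_{L_2(F_c(\varphi_J))}+h^{d-1}s^2.
\]
In the second case, we use $\alpha_{k\ell}h^{d-2}(b^2+s^2)\lesssim|\underline v_c|^2$, where $\underline v_c$ collects the coefficients that are active on the two elements. In both cases, the right-hand side of~\eqref{eq:local} is bounded by a multiple of
\[
 q_c:=\alpha_{k\ell}\Big(|v|^2_{H^1(\tau_R)}+|v|^2_{H^1(\tau_S)}+h^{-1}\|[v]\|^2_{L_2(F_c(\varphi_J))}\Big)+4^{-L}|\underline v_c|^2.
\]
The set $\widehat J^*$ contains the open disc of radius $c_0|\widehat J|$ around $\varphi_J$, whereas $\mathbb D_J$ has radius at most $2|\widehat J|/n_0$. For $n_0\ge4/c_0$, Cauchy's estimate yields
\[
 \big|\underline v^\top\big(A_c(\zeta)-A_c(\varphi_J)\big)\underline v\big|\lesssim n_0^{-1}q_c\qquad\text{for }\zeta\in\mathbb D_J.
\]
Only contacts with $|F_c(\varphi_J)|>0$ contribute. Each element belongs to $O(1)$ of them, and their overlaps are disjoint up to null sets. By~\eqref{eq:coercive} and (P2), their sum satisfies
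\[
 \sum_cq_c\lesssim\|v\|_{\varphi_J}^2+4^{-L}|\underline v|^2\lesssim\underline v^\top M_j(\varphi_J)\underline v.
\]
So we can fix $n_0\lesssim1$ such that (P3) holds with $\frac14$ in place of $\frac12$.

By~\eqref{eq:derivative} and the bounded overlap, the matrices $A'(\varphi)$ and $\sum_{c\in\mathcal C}(A_c'(\zeta)-A_c'(\varphi_J))$ have norms $O(h^{-1})$. By (P2), we can choose $t_0\eqsim h/\Theta$ such that $t_0$ times these norms is at most $\frac18\inf_\varphi\lambda_{\min}(A(\varphi))$. This gives~\eqref{eq:t0}. For $t\le t_0$, we get $A+tA'\ge\frac78A$ and $M_j+tA'\ge\frac78M_j$. Thus the perturbed family satisfies (P1) and (P2), and it satisfies (P3) with the constant $\frac87(\frac14+\frac18)\le\frac12$.
\end{proof}

The following four lemmas only use (P1)--(P3), so they apply to both families. We first verify the recursion, cf.~\cite{Balaban,DST}.

\begin{lemma}\label{lem:recursion}
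Let $D_j:=I-\frac14\Pi_j^\top\Pi_j$. Then
\begin{equation}\label{eq:woodbury}
\begin{gathered}
 S_j^{-1}=D_j+4^{-j}D_jP_jM_{j+1}^{-1}P_j^\top D_j,\qquad z_j=4^{-j}D_jP_jM_{j+1}^{-1}\underline f,\\
 (I-T_L)^{-1}=I+4^{-L}P_LA^{-1}P_L^\top,
\end{gathered}
\end{equation}
and the identities~\eqref{eq:start}--\eqref{eq:down} hold. In particular, $S_j\eqsim I$, $|g_j|+|z_j|\lesssim1$ and $\Theta^{-1}I\lesssim I-T_L\le I$.
\end{lemma}

\begin{proof}
The identities~\eqref{eq:start} follow from $P_0=I$. Since $\Pi_j^\top\Pi_j$ is an orthogonal projection, we have $D_j^{-1}=I+\frac13\Pi_j^\top\Pi_j$ and $\Pi_jD_j=\frac34\Pi_j$. Moreover, $M_j-M_{j+1}=4^{-j}P_j^\top D_jP_j$, so
\begin{equation}\label{eq:resolvent}
 M_{j+1}^{-1}=M_j^{-1}+4^{-j}M_j^{-1}P_j^\top D_jP_jM_{j+1}^{-1}.
\end{equation}
Let $Y:=4^{-j}P_jM_{j+1}^{-1}P_j^\top$. Then~\eqref{eq:resolvent} gives $Y=T_j+T_jD_jY$, and hence
\[
 (D_j^{-1}-T_j)(D_j+D_jYD_j)=I+(Y-T_j-T_jD_jY)D_j=I.
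\]
This is the first formula in~\eqref{eq:woodbury}. The third one follows in the same way, with $I$ and $A$ in place of $D_j$ and $M_{j+1}$. Applying~\eqref{eq:resolvent} to $\underline f$ and multiplying by $4^{-j}P_j$, we see that $z:=4^{-j}D_jP_jM_{j+1}^{-1}\underline f$ satisfies $D_j^{-1}z=g_j+T_jz$. So $z=z_j$.

From $\Pi_jY\Pi_j^\top=4T_{j+1}$, we get $\Pi_jS_j^{-1}\Pi_j^\top=\frac34I+\frac94T_{j+1}$. Likewise, $\Pi_jz_j=3g_{j+1}$. This proves~\eqref{eq:up}. By~\eqref{eq:resolvent}, we have $\underline f^\top M_{j+1}^{-1}\underline f=\underline f^\top M_j^{-1}\underline f+4^jg_j^\top z_j$, and induction shows
\[
 \sum_{Q\in\Q_j}\eta_j(Q)=4^{-j}\underline f^\top M_j^{-1}\underline f.
\]
The system~\eqref{eq:system} can be written as $\underline u=M_j^{-1}(\underline f+P_j^\top w_j)$. Multiplying by $4^{-j}P_j$ gives $(I-T_j)w_j=g_j$. Multiplying by $\underline f^\top$ gives $2E=\underline f^\top M_j^{-1}\underline f+4^jg_j^\top w_j$. For $j=L$, this is~\eqref{eq:coarse}. Since $\Pi_jw_j=4w_{j+1}$, we also obtain~\eqref{eq:down}. The final bounds follow from~\eqref{eq:woodbury} and (P2).
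\end{proof}

The next lemma is a Combes--Thomas estimate~\cite{CT}. For a set $X$ of indices, $\mathbf 1_X$ denotes the diagonal projection onto $X$. Distances between index sets refer to the points $x_i$ at the current angle.

\begin{lemma}\label{lem:decay}
There is a constant $\mu\gtrsim1$ such that, for all angles, levels and index sets $X$ and $X'$,
\[
 \|\mathbf 1_{X'}M_j^{-1}\mathbf 1_X\|\lesssim4^j\exp\Big(-\mu\frac{\dist(X,X')}{2^jh}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mu\le1$, $\omega_i:=\mu\dist(\{i\},X)/(2^jh)$ and $\mathcal E:=\operatorname{diag}(e^{\omega_i})$. Since $M_j$ is symmetric, we have for real vectors
\[
 \underline v^\top\mathcal EM_j\mathcal E^{-1}\underline v=\underline v^\top M_j\underline v+\sum_{i,l}(M_j)_{il}\big(\cosh(\omega_i-\omega_l)-1\big)v_iv_l.
\]
The absolute row sums of $A$ are $O(1)$, and $|\omega_i-\omega_l|\lesssim\mu2^{-j}$ for its non-zero entries. The absolute row sums of $4^{-j}P_j^\top P_j$ equal $4^{-j}$, and $|\omega_i-\omega_l|\lesssim\mu$ for its non-zero entries. So the last sum is bounded in modulus by a multiple of $\mu^24^{-j}|\underline v|^2$. By (P2), we can fix $\mu$ such that the left-hand side is $\gtrsim4^{-j}|\underline v|^2$. Then $\|\mathcal EM_j^{-1}\mathcal E^{-1}\|\lesssim4^j$. The claim follows from
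\[
 \mathbf 1_{X'}M_j^{-1}\mathbf 1_X=\mathbf 1_{X'}\mathcal E^{-1}\,(\mathcal EM_j^{-1}\mathcal E^{-1})\,\mathbf 1_X.\qedhere
\]
\end{proof}

From now on, we write $\sigma:=N^2e^{-\gamma r}$, where $\gamma\in(0,\mu/2]$ is a constant that is fixed in Lemma~\ref{lem:tables}. The following lemma is the central step. A piece of $Q$ may contain many events of distant contacts, so the record need not be analytic on it. We compare it with the record of a matrix in which only the near contacts move.

\begin{lemma}\label{lem:poly}
For every cell $Q$ and every piece $J$ of $Q$, there is a vector-valued polynomial $q$ of degree at most $r$ with
\[
 |\rho_Q(\varphi)-q(\varphi)|\lesssim\sigma\qquad\text{for all }\varphi\in J.
\]
If no contact is near $Q$, then $q$ can be chosen constant.
\end{lemma}

\begin{proof}
Let $Q\in\Q_j$. We call a row vector \emph{basic} if it has the form $4^{-i}\xi^\top M_i^{-1}$, where $i\le j$ and $\xi$ is a fixed real vector that is supported in $Q$ and satisfies $|\xi|\le1$. The row $e_Q^\top T_j$ and the number $g_j(Q)$ are obtained by multiplying a basic vector with $P_j^\top$ and $\underline f$, respectively. Unrolling~\eqref{eq:up} gives
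\[
 \eta_j(Q)=4^{-j}\sum_{l\in Q}f_l\,g_0(l)+\sum_{i<j}4^{i-j}\sum_{Q'\in\Q_i,\ Q'\subset Q}g_i(Q')z_i(Q').
\]
This sum has $O(N)$ terms. The vector $P_i^\top D_ie_{Q'}$ is supported in the parent of $Q'$. So, by~\eqref{eq:woodbury}, each $g_i(Q')$ and each $z_i(Q')/4$ is a basic vector times $\underline f$.

Let $Z$ be as in (P3), where $\mathcal C$ is the set of contacts near $Q$, and put
\[
 M_i^J(\zeta):=M_i(\varphi_J)+Z(\zeta).
\]
Since $Z(\zeta)$ is complex symmetric, the Hermitian part of $M_i^J(\zeta)$ is $M_i(\varphi_J)+\operatorname{Re}Z(\zeta)\ge\frac12M_i(\varphi_J)$. Hence
\begin{equation}\label{eq:frozen}
 \|M_i^J(\zeta)^{-1}\|\lesssim4^i\qquad\text{for }\zeta\in\mathbb D_J.
\end{equation}
We define $\rho_Q^J(\zeta)$ by the above expressions for the record, with $M_i^J(\zeta)$ in place of $M_i$ in all basic vectors. This function is holomorphic and bounded by $O(N)$ on $\mathbb D_J$. The radius of $\mathbb D_J$ is four times that of $J$. So the Taylor polynomial $q$ of degree $r$ at $\varphi_J$ satisfies $|\rho_Q^J-q|\lesssim N4^{-r}\le\sigma$ on $J$. If $\mathcal C$ is empty, $\rho_Q^J$ is constant.

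It remains to compare $\rho_Q^J(\varphi)$ and $\rho_Q(\varphi)$ for real $\varphi\in J$. The matrix
\[
 B:=M_i^J(\varphi)-M_i(\varphi)=\sum_{c\notin\mathcal C}\big(A_c(\varphi_J)-A_c(\varphi)\big)
\]
has norm $O(1)$ by (P1). Let $X$ be the set of its non-zero rows. We claim that
\begin{equation}\label{eq:far}
 \dist(Q,X)\ge(r-O(1))\,2^jh\qquad\text{at the angle }\varphi.
\end{equation}
If $\mathcal C$ is empty, this holds because $\dist(x_Q,\Gamma)>r2^jh$ and all points of $X$ are within $O(h)$ of $\Gamma$. Otherwise, let $c\notin\mathcal C$ contribute to $B$. Its faces intersect at $\varphi$ or at $\varphi_J$. By~\eqref{eq:short}, their distance at the angle $\varphi$ is $O(h)$. One of them has distance more than $r2^jh$ from $x_Q$, and~\eqref{eq:far} follows.

The resolvent identity, Lemma~\ref{lem:decay}, \eqref{eq:frozen} and~\eqref{eq:far} give
\begin{align*}
 \big|4^{-i}\xi^\top\big(M_i(\varphi)^{-1}-M_i^J(\varphi)^{-1}\big)\big|
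 &=4^{-i}\big|\xi^\top M_i(\varphi)^{-1}\mathbf 1_XB\,M_i^J(\varphi)^{-1}\big|\\
 &\lesssim4^ie^{-\mu r}\lesssim Ne^{-\mu r}.
\end{align*}
Both versions of each basic vector have norm $O(1)$. Summing over the $O(N)$ terms yields $|\rho_Q(\varphi)-\rho_Q^J(\varphi)|\lesssim N^2e^{-\mu r}\le\sigma$.
\end{proof}

Let $\beta_j$ be the supremum, over all $Q\in\Q_j$ and all angles, of the Euclidean distance between the tabulated and the exact record.

\begin{lemma}\label{lem:tables}
There are constants $\gamma\gtrsim1$ and $r_0\lesssim1$ such that $r\ge r_0$ and $r^{3L+5}\sigma\le1$ imply
\[
 \beta_j\le r^{3j+3}\sigma\qquad\text{for }j=0,\dots,L.
\]
Under the same conditions, all local solves on the levels $j<L$ satisfy
\begin{equation}\label{eq:solve}
 |\widetilde s_Q-S_j^{-1}e_Q|\lesssim\sigma+r^{d/2}\beta_j.
\end{equation}
\end{lemma}

\begin{proof}
We first show~\eqref{eq:solve}, assuming the bound on $\beta_j$. Let $W$ be the window of $Q$, let $W'$ be its complement in $\Q_j$, and let $s:=S_j^{-1}e_Q$. The matrix $D_j$ only couples cells with the same parent. For $r\ge r_0$, the first formula in~\eqref{eq:woodbury} and Lemma~\ref{lem:decay} therefore give $|s_{W'}|\lesssim e^{-\mu r/2}$. The block $S_{WW}$ of $S_j$ satisfies $S_{WW}\eqsim I$ and
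\[
 S_{WW}s_W=e_Q-S_{WW'}s_{W'}.
\]
So $S_{WW}^{-1}e_Q$, extended by zero, differs from $s$ by $O(\sigma)$.

The computed block differs from $S_{WW}$ by at most $|W|^{1/2}\beta_j\lesssim r^{d/2}\beta_j\le r^{-1/2}$ in norm. For $r\ge r_0$, it is thus also $\eqsim I$, and the two inverses differ by $O(r^{d/2}\beta_j)$. Since the condition number is $O(1)$, the error of the conjugate gradient method is $O(e^{-\gamma r})$ for some constant $\gamma\in(0,\mu/2]$. This proves~\eqref{eq:solve}. The same argument applies to $M_0=A+I\eqsim I$, where the block is exact. After decreasing $\gamma$ if necessary, the columns of $T_0$ are computed with error $O(\sigma)$.

Now we use induction on $j$. On level $0$, the records at the nodes have error $O(\sigma)$. On level $j+1$, they have error $O(\sigma+r^{d/2}\beta_j)$. This follows from~\eqref{eq:up} and~\eqref{eq:solve}, since a cell has at most $2^d$ children, since $|g_j|+|z_j|\lesssim1$, and since the error of $g_j$ on a window is $O(r^{d/2}\beta_j)$.

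The interpolation reproduces the polynomial $q$ from Lemma~\ref{lem:poly}, and its Lebesgue constant is $O(\log(r+1))=O(r^{1/2})$, cf.~\cite{Trefethen}. As $d\le3$, we obtain
\[
 \beta_0\lesssim r^2\sigma,\qquad\beta_{j+1}\lesssim r^2(\sigma+\beta_j).
\]
The hidden constants do not depend on $j$. For $r\ge r_0$, this closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy of energy and solution.} Let
\[
 \varepsilon_1:=r^{6L+5}N^8\kappa_\alpha^2e^{-\gamma r},\qquad r:=\lceil C_0\Lambda\log\Lambda\rceil.
\]
Since $L\lesssim\Lambda$, for any given constant $C'$ we can fix $C_0$ such that $r\ge r_0$ and $\varepsilon_1\le e^{-C'\Lambda}$. Then Lemma~\ref{lem:tables} applies, and all tables have errors of at most $\beta:=r^{3L+3}\sigma$.

By (P1) and (P2), we have $|w_j|\le|\underline u|\lesssim\Theta$ and $\|u\|_\varphi^2\eqsim E\gtrsim1$. The matrix and the right-hand side in~\eqref{eq:coarse} are computed with errors of at most $K^{1/2}\beta\le\varepsilon_1/\Theta$. For large $C'$, Lemma~\ref{lem:recursion} shows that the computed matrix is positive definite and that $w_L$ has error $O(N^{1/2}\Theta^2\beta)$. Since $4^L\lesssim N$, the error of the energy is $O(N^2\Theta^2\beta)=O(\varepsilon_1)$.

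Let $\vartheta_j$ be the largest error of an entry of $w_j$. The computed value of such an entry does not depend on which coefficient has been requested, so $\widetilde u$ is well defined. By~\eqref{eq:down} and~\eqref{eq:solve},
\[
 \vartheta_j\lesssim r^{d/2}(\vartheta_{j+1}+\Theta\beta).
\]
For large $C_0$, this implies $\vartheta_0\lesssim r^{3L}N^{1/2}\Theta^2\beta$, and hence
\[
 \|\widetilde u-u\|_\varphi\lesssim N^{1/2}\vartheta_0\lesssim\varepsilon_1.
\]
So energy and solution have relative errors $O(e^{-C'\Lambda})$. The same holds for $E^t$ if $t\le t_0$.

\emph{Accuracy of the torque.} Let $Y:=A^{-1/2}A'A^{-1/2}$. The identity
\[
 (I+tY)^{-1}=I-tY+t^2Y^2(I+tY)^{-1}
\]
and~\eqref{eq:t0} give $E^t\le2E$ and
\[
 \Big|\frac{E^t-E}t-E'\Big|\le\frac t{t_0^2}\,E\qquad\text{for }0<t\le t_0.
\]
We take $t:=\varepsilon t_0^2/2$. If $E$ and $E^t$ are computed with relative errors of at most $\varepsilon t/6$, the error of the torque is at most $\varepsilon E$. Since $\log(6/(\varepsilon t))\lesssim\Lambda$, this is achieved with a constant $C'\lesssim1$, which also gives the other error bounds.

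\emph{Cost of a local solve.} On each level, we sort the points $x_Q$ and the faces into Cartesian bins of size $2^jh$, separately for rotor and stator and in their own frames. Then a window is found with $O(r^d)$ operations for any angle. The same holds for the cells that a given contact is near to.

A computed record of $Q\in\Q_j$ has non-zero components only for cells within the distance $O(r2^jh)$. By~\eqref{eq:short}, the rotor moves by $O(h)$ between the nodes of one piece. So every stored polynomial has $O(r^d)$ components. The piece containing a given angle is found by bisection in $O(\Lambda)$ steps. Hence the evaluation of a table costs $O(r^{d+1})$. A local solve evaluates $O(r^d)$ tables and performs $r$ products with a matrix of dimension $O(r^d)$. It therefore costs $O(r^{2d+1})$.

\emph{Cost of the setup.} There are $O(N)$ contacts. Each has $O(L+1)$ pieces and is near $O(r^d)$ cells per level. So the cells of all levels together have
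\[
 O\big(N(L+1)^2r^d\big)
\]
pieces. Each piece needs $O(r)$ local solves, which dominate the cost of sorting and of interpolation. The total is $O(N(L+1)^2r^{3d+2})$. Since any fixed power of $\log\Lambda$ is $O(\Lambda)$, this proves (a).

\emph{Cost for one angle.} The evaluation of the tables of level $L$ costs $O(Kr^{d+1})$, which proves (b). By~\eqref{eq:down}, an entry $w_j(Q)$ only needs entries of $w_{j+1}$ within the distance $O(r2^jh)$. Summing the geometric series, we see that $u_i$ only needs the $O(r^d)$ entries of $w_j$ within the distance $O(r2^jh)$ of $x_i$. Each of them costs one local solve. The total is $O((L+1)r^{3d+1})$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Let $\varrho_0$ be the smallest distance between two rotors. If $rh\ge\varrho_0/2$, then $N\lesssim r^d\lesssim\Lambda^{d+1}$, and we assemble and solve~\eqref{eq:system} directly. Otherwise, let $L^*$ be the largest $j\le L$ with $r2^jh<\varrho_0/2$. We stop the recursion on level $L^*$. This is possible because the proof of Lemma~\ref{lem:recursion} gives~\eqref{eq:coarse} and the last formula in~\eqref{eq:woodbury} on every level. Either $L^*=L$ or $2^{L^*}h\gtrsim1/r$, so the coarse problem has $O(K+r^d)$ unknowns.

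Contacts and their pieces are defined on each sliding interface separately. A cell $Q$ of level $j\le L^*$ is within the distance $r2^jh$ of at most one of these interfaces, say $\Gamma_a$. Its table is a function of $\varphi_a$ alone, and it is computed with the other angles set to zero. If there is no such interface, the table is constant.

Lemmas~\ref{lem:basic} to~\ref{lem:decay} hold with the same proofs, where $\mathcal C$ in (P3) consists of contacts on one interface. In Lemma~\ref{lem:poly}, we freeze the matrix at the position where $\varphi_a=\varphi_J$ and all other angles vanish. For arbitrary values of the other angles, $B$ contains additional terms. Their rows lie within $O(h)$ of the other sliding interfaces, so~\eqref{eq:far} remains true. Hence one polynomial in $\varphi_a$ approximates the record uniformly in the other angles. The remaining steps are unchanged, with one perturbed family for each of the $m$ torques.
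\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
We use polar coordinates $(\varrho,\theta)$. Let $\chi$ be a smooth function with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1/4,\infty)$. For an integer $n\ge1$, we put
\[
 \omega_k(\varrho):=(\varrho^{-k}-4^{-k}\varrho^k)\,\chi\big(k(1-\varrho)\big),\qquad U:=\sum_{k=n+1}^{2n}\omega_k(\varrho)\cos k\theta.
\]
The function $U\in H_0^1(\Omega)$ is harmonic in the stator. So $f:=-\Delta U$ is supported in the rotor, and~\eqref{eq:model} has the solution $U_\varphi=U\circ R_\varphi^{-1}$. The summands of $U$ are orthogonal in $H^1(\Omega)$ and $H^2(\Omega)$, with squared norms $O(k)$ and $O(k^3)$. Thus $\|U\|_{H^1}\lesssim n$ and $\|U\|_{H^2}\lesssim n^2$. The standard error estimate for SIPG, cf.~\cite{Arnold}, gives
\begin{equation}\label{eq:apriori}
 \|u(\varphi)-U_\varphi\|_\varphi\lesssim h\|U\|_{H^2(\Omega)}\lesssim hn^2.
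\end{equation}
Its constant does not depend on $\varphi$, since the proof only uses consistency, \eqref{eq:coercive}, and approximation and trace estimates on whole elements.

On the stator, we have
\[
 U_\varphi=\sum_{k=n+1}^{2n}\big(\cos k\varphi\;\omega_k\cos k\theta+\sin k\varphi\;\omega_k\sin k\theta\big).
\]
The $2n$ functions $\omega_k\cos k\theta$ and $\omega_k\sin k\theta$ are orthogonal with respect to the patchwise $H^1$-seminorm on $\Omega_S$. Their squared seminorms are $\pi k(1-16^{-k})\ge n$. Let $\dim X\le n$. The squared distances of $2n$ orthonormal vectors from a space of dimension at most $n$ add up to at least $n$. Since the factors $\cos k\varphi$ and $\sin k\varphi$ are orthogonal on $(0,2\pi)$, the mean over $\varphi$ of the squared distance between $U_\varphi$ and $X$ in this seminorm is at least $n^2/2$.

By~\eqref{eq:apriori}, there is an angle with
\[
 \inf_{v\in X}\|u(\varphi)-v\|_\varphi\ge n/\sqrt2-O(hn^2),\qquad\|u(\varphi)\|_\varphi\lesssim n+hn^2.
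\]
We choose $n=\lfloor c_1/h\rfloor$ with a sufficiently small constant $c_1>0$. Since $h^{-1}\eqsim\sqrt N$, the claim follows.
\end{proof}

\end{document}
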